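\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Resigning together can re-stabilize a labor matching market exponentially faster}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a one-to-one labor market, a worker who quits a stable matching in which she does not hold her best stable job sets off a vacancy chain that ends with a better job for her. How much sooner does the market settle if $s$ such workers quit at once? We assume that, in each round, every vacant firm approaches the best worker willing to join it. At most $s$ positions are filled per round, and yet the gain can be exponential in $s$. For each $s\geq4$ there is a market in which the group is rehired at least $3^{s-4}$ times faster than any member would be alone, and reaches the same matching. In no market is the group more than $s(4^s-1)$ times faster than its slowest member alone. For each $\varepsilon>0$ there are arbitrarily large markets, with $n$ agents on each side, in which $O_\varepsilon(\log n)$ resigners cut a wait of $n^{2-\varepsilon}$ rounds to fewer than $n$. A group of size $o(\log n)$ never gains more than a factor $n^{o(1)}$ on its slowest member.
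\end{abstract}

\section{Introduction}

Vacancy chains describe how a labor market returns to stability after a position opens \citep{BRR}. \citet{BGJNO} study a chain that a worker starts on purpose: she resigns from a stable matching and stays unemployed until a better firm calls. They express her wait through the cycles in preferences that lead from the initial matching to the final one. When all acceptable pairs are stable, the chain forms every pair of the last cycle and all but one pair of each other cycle. A lone resigner therefore waits while the market works through at least half of the pairs in these cycles.

In this paper we ask what she gains from company. Suppose that $s$ workers resign on the same day, so that $s$ vacancy chains run side by side. How much sooner are they all back at work? Since at most $s$ positions can be filled in a round, one might expect the wait to shrink by a factor of at most $s$.

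It can shrink much more. One chain may move a worker to a good job early, and the other chains then skip all the intermediate jobs that she would have held. We construct markets in which each additional resigner triples the saving: the group is rehired at least $3^{s-4}$ times faster than any of its members alone (Theorem~\ref{thm:three}). A second construction shows that the effect can take up almost the whole range of possible waits. With $n$ agents on each side, $O_\varepsilon(\log n)$ resigners can reduce a wait of $n^{2-\varepsilon}$ rounds to fewer than $n$ (Theorem~\ref{thm:log}). In both constructions all acceptable pairs are stable, and the group reaches exactly the matching that each member would reach alone.

We also show that exponential gains are the most that can occur. In every one-to-one market, the wait of any member alone is at most $s(4^s-1)$ times the wait of the group (Theorem~\ref{thm:upper}). This bound does not depend on the size of the market, and it does not require acceptable pairs to be stable. Hence the largest gain available to $s$ workers lies between $3^{s-4}$ and $s(4^s-1)$, and the smallest groups that can gain a fixed power of $n$ below $n$ itself have size of order $\log n$.

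The chain started by one resignation is the breakmarriage operation of \citet{MW}. Re-stabilization with several vacancies is studied by \citet{BRR} and, for many-to-one markets, by \citet{Cantala}. It is classical that the outcome and the set of proposals of deferred acceptance \citep{GS} do not depend on the order of moves. Our subject is the number of \emph{accepted} offers, which does. \citet{GNO} use the single-resignation count to determine which workers are patient enough to deviate in a dynamic game. \citet{NNV} characterize the coalitions that can force their side's optimal stable matching, and show that in random markets the smallest has expected size $(\frac12+o(1))\log n$. Their coalitions change the destination of the market, while ours change the time needed to reach it. We know of no earlier comparison between the duration of joint and individual resignations.

Our tools come from the theory of cycles in preferences, or rotations \citep{IL,Gusfield}. Building a market from a prescribed sequence of matchings is a standard device of that theory; see \citet{Eppstein} for a general version. The proof of the upper bound counts the pairs that come close to each other in a changing list, in the spirit of the edge bounds for bar $k$-visibility graphs \citep{Dean}. Here the pairs being counted also change the notion of closeness, which leads to a recursion and to the base $4$.

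Section~\ref{sec:model} contains the model. Section~\ref{sec:alg} gives the algorithm for joint resignations, Section~\ref{sec:count} the results on its duration, and Section~\ref{sec:final} some final remarks. The proofs are in Appendix~\ref{app}.

\section{Model and preliminaries}\label{sec:model}

A \textbf{market} consists of finite sets $F$ of firms and $W$ of workers, and a strict preference $P_a$ of each agent $a$ over the other side and the option $\emptyset$ of being unmatched. The weak preference is $R_a$. A pair $(w,f)$ is \textbf{acceptable} if each prefers the other to $\emptyset$. Only such pairs matter, so we assume that acceptability is mutual.

A \textbf{matching} $\mu$ is a set of disjoint acceptable pairs, and $\mu(a)$ denotes the partner of $a$, or $\emptyset$. It is \textbf{stable} if there is no pair with $fP_w\mu(w)$ and $wP_f\mu(f)$. A pair is \textbf{stable} if it belongs to some stable matching. We write $\mu\leq\nu$ if $\nu(w)R_w\mu(w)$ for every worker $w$.

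We use three standard facts \citep{GI,RS}. The same agents are matched in all stable matchings. Giving each worker the better of her partners in two stable matchings $\mu$ and $\nu$ yields a stable matching $\mu\vee\nu$. There are a least stable matching $\mu_F$ and a greatest one $\mu_W$.

\subsection{Cycles in preferences}

Let $\lambda$ be stable. Let $u_0,\dots,u_{r-1}$, with $r\geq2$ and indices modulo $r$, be distinct matched workers such that $u_{i+1}$ is the best worker for the firm $\lambda(u_i)$ among those who strictly prefer that firm to their partner in $\lambda$. The set $\sigma=\{(u_{i+1},\lambda(u_i)):0\leq i<r\}$ is a \textbf{cycle} for $\lambda$. Applying it replaces the pairs $(u_i,\lambda(u_i))$ by the pairs of $\sigma$.

If $\mu\leq\nu$ are stable, there are stable matchings
\begin{equation}\label{eq:chain}
\mu=\lambda_0<\lambda_1<\dots<\lambda_k=\nu
\end{equation}
such that $\lambda_x$ is obtained by applying a cycle $\sigma^x$ to $\lambda_{x-1}$, and all such sequences use the same cycles \citep{IL,Gusfield}. Put
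\[
N(\mu,\nu)=\sum_{x=1}^k|\sigma^x|.
\]
This is the number of pairs that belong to some $\lambda_x$ but not to $\nu$. If $\lambda$ is stable and $\mu\leq\lambda\leq\nu$, then $N(\mu,\nu)=N(\mu,\lambda)+N(\lambda,\nu)$.

\begin{example}\label{ex}
Consider the following lists of acceptable partners, best first.
\[
\begin{array}{l@{\qquad\qquad}l}
P_{f_1}:w_1,w_2,w_3 & P_{w_1}:f_3,f_2,f_1\\
P_{f_2}:w_2,w_1,w_4 & P_{w_2}:f_4,f_1,f_2\\
P_{f_3}:w_3,w_1 & P_{w_3}:f_1,f_3\\
P_{f_4}:w_4,w_2 & P_{w_4}:f_2,f_4
\end{array}
\]
The matching $\mu_F$ pairs each $w_i$ with $f_i$. The cycles
\[
\sigma^1=\{(w_2,f_1),(w_1,f_2)\},\qquad
\sigma^2=\{(w_1,f_3),(w_4,f_2),(w_2,f_4),(w_3,f_1)\}
\]
lead from $\mu_F$ to $\mu_W$. All acceptable pairs are stable, and $N(\mu_F,\mu_W)=6$.\hfill$\Diamond$
\end{example}

\section{Algorithm}\label{sec:alg}

Fix a stable matching $\mu$. A nonempty set $Z$ of workers is \textbf{admissible} at $\mu$ if $\mu(z)\neq\mu_W(z)$ for every $z\in Z$. We write $s=|Z|$.

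During the algorithm, the \textbf{benchmark} $\beta(w)$ of a worker is her current or most recent employer, and is $\emptyset$ if she has had none. She is \textbf{available} to $f$ if $fP_w\beta(w)$. Thus a resigner accepts only firms better than the one she left. A firm is \textbf{vacant} if it is matched in $\mu$ but currently has no worker.

\begin{table}[ht]
\centering
\begin{tabular}{lp{10.5cm}}
\hline\hline
\textbf{Input} & A stable matching $\mu$ and an admissible set $Z$.\\[3pt]
\textbf{Start} & Every $z\in Z$ leaves $\mu(z)$.\\[3pt]
\textbf{Each round} & Every vacant firm makes an offer to its best available worker. Every worker with an offer is hired by the best firm that made her one, and leaves her current employer if she has one.\\[3pt]
\textbf{Stop} & When no firm is vacant, output the current matching $\nu_Z$.\\
\hline\hline
\end{tabular}
\caption{Re-stabilization after a joint resignation.}
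\end{table}

Let $T(Z)$ be the number of rounds and $H(Z)$ the number of hires. For a single resigner we write $\nu_z$ and $T(z)$. The algorithm is well defined, and company never delays anyone.

\begin{proposition}\label{prop}
Let $Z$ be admissible at $\mu$.
\begin{enumerate}
\item[(i)] Every vacant firm has an available worker, and there are always as many vacant firms as unemployed resigners. The algorithm stops, and $\nu_Z$ is the least stable matching $\nu\geq\mu$ in which every member of $Z$ is strictly better off.
\item[(ii)] For $Z=\{z\}$, the rounds are the stages of the algorithm of \citet{BGJNO}.
\item[(iii)] When $Z$ resigns, each $z\in Z$ is rehired by round $T(z)$.
\end{enumerate}
\end{proposition}

In particular, $T(Z)$ is the round in which the last resigner is rehired, and
\[
H(Z)\leq s\,T(Z),\qquad T(Z)\leq\max_{z\in Z}T(z).
\]

\noindent\textbf{Example \ref{ex} (continued)} Start from $\mu_F$. If $w_3$ resigns alone, the pairs formed are $(w_1,f_3)$, $(w_2,f_1)$, $(w_4,f_2)$, $(w_2,f_4)$ and $(w_3,f_1)$, in this order. So $T(w_3)=5$, and by symmetry $T(w_4)=5$. If both resign, the first round forms $(w_1,f_3)$ and $(w_2,f_4)$, and the second forms $(w_3,f_1)$ and $(w_4,f_2)$. The two workers reach the same matching more than twice as fast. No pair of $\sigma^1$ is ever formed.\hfill$\Diamond$

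\section{Counting rounds after a joint resignation}\label{sec:count}

Subsection~\ref{sub:upper} bounds the gain from resigning together in an arbitrary market. Subsection~\ref{sub:lower} constructs markets in which the gain is exponential.

\subsection{A limit on the gain}\label{sub:upper}

We compare individual and joint resignations through $N$. For a single resigner, the following estimate needs no assumption on acceptable pairs.

\begin{lemma}\label{lem:solo}
If $\{z\}$ is admissible at $\mu$, then $T(z)\leq\frac32N(\mu,\nu_z)$.
\end{lemma}

A group can skip entire cycles, as Example~\ref{ex} shows, so its hires cannot be counted one cycle at a time. Instead we look at the whole history from each matching $\lambda_x$ in \eqref{eq:chain}. The hires that give a worker a better firm than $\lambda_x$ does split into at most $s$ chains. As $x$ grows, these chains lose members and are relinked, but a broken link never returns. All but $s$ of the pairs counted by $N$ produce a link of their own. The next lemma bounds the number of links.

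An \textbf{arc} on a linearly ordered set is a pair $(a,b)$ with $a<b$. A single point counts as a path.

\begin{lemma}\label{lem:paths}
Let $V_0\supseteq V_1\supseteq\dots\supseteq V_k=\emptyset$, where $V_0$ is linearly ordered and has $H\geq1$ points. For each $x$, let $E_x$ be a set of arcs that splits $V_x$ into at most $s$ disjoint increasing paths. Suppose that each arc belongs to $E_x$ for an interval of values of $x$. Then
\[
\Big|\bigcup_xE_x\Big|\leq\tfrac23(4^s-1)(H-1).
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
In any market, let $Z$ be a set of $s$ workers that is admissible at a stable matching $\mu$. Then:
\begin{enumerate}
\item[(i)] $N(\mu,\nu_Z)\leq\frac23(4^s-1)H(Z)$.
\item[(ii)] For every $z\in Z$,
\[
T(Z)\ \geq\ \frac1s\max\left\{\frac{T(z)}{4^s-1},\ \sqrt{T(z)}\right\}.
\]
\end{enumerate}
\end{theorem}

With $n$ agents on each side and $s=o(\log n)$, it follows that $\max_{z\in Z}T(z)\leq n^{o(1)}T(Z)$.

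\subsection{Markets with an exponential gain}\label{sub:lower}

We describe our markets by the matchings through which they should pass.

\begin{definition}
An \textbf{itinerary} of \textbf{size} $m$ and \textbf{length} $k$ is a sequence $M_0,\dots,M_k$ of distinct perfect matchings between $m\geq1$ workers and $m$ firms in which no dissolved pair is formed again. It has \textbf{width} at most $p$ if the agents can be lined up so that every worker precedes all her partners, and every initial segment of the line has at most $p$ more workers than firms.
\end{definition}

A long itinerary makes a lone resigner wait. If its width is small, however, a small group can sweep once along the line and move each worker directly to her final job.

\begin{lemma}\label{lem:market}
Suppose there is an itinerary of size $m$, length $k$ and width at most $s-1$. Then there are a market with $s(m+2)$ agents on each side, in which all acceptable pairs are stable, and a set $Z$ of $s$ workers admissible at $\mu_F$, such that
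\[
T(Z)=m+2,\qquad T(z)>k,\qquad \nu_z=\nu_Z=\mu_W\qquad\text{for every }z\in Z.
\]
\end{lemma}

One more unit of width triples the ratio of length to size, in the limit.

\begin{lemma}\label{lem:triple}
Suppose there is an itinerary of size $m$, length $k\geq1$ and width at most $p$. Put $\Lambda=k(k+1)/2$. For every integer $L\geq k$, there is an itinerary of size $Lm+2\Lambda-1$, length $3Lk-\Lambda-1$ and width at most $p+1$.
\end{lemma}

\begin{theorem}\label{thm:three}
For every $s\geq4$, there are a market in which all acceptable pairs are stable and a set $Z$ of $s$ workers admissible at $\mu_F$ such that, for every $z\in Z$,
\[
\nu_z=\nu_Z=\mu_W\qquad\text{and}\qquad T(z)\geq3^{s-4}\,T(Z).
\]
\end{theorem}

These markets are very large compared with $s$. A different construction has a smaller base but needs only exponentially many agents.

\begin{lemma}\label{lem:tree}
For all integers $Q\geq3$ and $j\geq1$, there is an itinerary of length $(Q-1)^{2j}-1$ and width at most $Qj+2$ whose size is between $(2Q-1)^j$ and $(2Q+1)^j$.
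\end{lemma}

\begin{theorem}\label{thm:log}
For every $\varepsilon>0$ there is a constant $C$ with the following property. For infinitely many $n$, there are a market with $n$ agents on each side, in which all acceptable pairs are stable, and a set $Z$ admissible at $\mu_F$ with $2\leq|Z|\leq C\log n$, such that
\[
T(Z)=\frac{n}{|Z|},\qquad T(z)\geq n^{2-\varepsilon},\qquad \nu_z=\nu_Z=\mu_W\qquad\text{for every }z\in Z.
\]
\end{theorem}

There is little room to improve this statement. No pair is formed twice, so no wait exceeds $n^2$. By Theorem~\ref{thm:upper}, a gain of $n^{\delta}$ requires $s4^s\geq n^\delta$, and hence a group of size $\Omega(\log n)$. By the same theorem, $s$ resigners cannot bring a wait of $n^{2-\varepsilon}$ below $n^{1-\varepsilon/2}/s$.

\section{Final remarks}\label{sec:final}

When all acceptable pairs are stable, the initial and final matchings determine the number of job changes caused by one resignation. Our results show how far this is from true for several resignations. The same two matchings can be joined with exponentially fewer job changes. In the markets of Theorem~\ref{thm:three}, even the unemployment spells of the whole group add up to at most $s3^{4-s}$ times the spell of one member who acts alone.

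We have measured time as \citet{BGJNO} do: a vacant firm knows who is willing to join it and loses no time on the others. This matters. If each firm had to go down its list at one name per round, the total number of offers would be fixed by the initial and final matchings, and the gain would be at most $s$. On the other hand, Theorem~\ref{thm:upper}(i) does not depend on the rounds being synchronized. Its proof applies to any order in which vacant firms hire their best available workers.

We have not determined the base of the largest possible gain, which our bounds place between $3$ and $4$. Our examples are also built for the purpose, and they say nothing about the gain in a typical market.

\appendix
\section{Proofs}\label{app}

We list the \textbf{events} of the algorithm one at a time: first the resignations, and then the hires, round by round and in any order within a round. Benchmarks only rise, and no worker is hired twice in a round. So, in this list too, each hire is made by a vacant firm and takes its best available worker. We write $w_t$ for the worker of event $t$ and, if $t$ is a hire, $f_t$ for the hiring firm.

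\begin{proof}[Proof of Proposition \ref{prop}]
(i) Let $\lambda\geq\mu$ be any stable matching in which all of $Z$ is strictly better off. The matching $\mu_W$ is one. We show by induction that $\lambda(w)R_w\beta(w)$ for all $w$ at all times.

Let $f$ be vacant. It is matched in $\mu$, so $u=\lambda(f)$ is a worker. If $\beta(u)=f$, then $u$ is an unemployed resigner with $\mu(u)=f=\lambda(u)$, which is impossible. So $u$ is available to $f$. If $f$ hires some $w\neq u$, then $wP_fu$, and the stability of $\lambda$ gives $\lambda(w)P_wf$. This completes the induction.

In particular, workers unmatched in $\mu$ are never hired, so vacant firms and unemployed resigners are equal in number. Each hire raises a benchmark, so the algorithm stops. Its output satisfies $\mu\leq\nu_Z\leq\lambda$ and makes all of $Z$ strictly better off.

A firm with an employee never prefers an available worker to her. Indeed, this holds at the start by stability, it holds at the moment of a hire, and availability only shrinks. Likewise, no worker is ever available to a firm unmatched in $\mu$. At the end each benchmark is the worker's partner in $\nu_Z$, so $\nu_Z$ is stable.

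(ii) \citet{BGJNO} apply the same rule after reducing the lists to the pairs with $\mu_W(w)R_wfR_w\mu(w)$ and $\mu(f)R_fwR_f\mu_W(f)$. By the stability of $\mu$ and the argument above with $\lambda=\mu_W$, every pair that we form survives this reduction. So the reduction changes no choice.

(iii) We use the monotonicity of deferred acceptance \citep[compare][]{Adachi}. Let $C_t(w)$ consist of the firms to which $w$ is available after round $t$, together with her employer if she has one. This is a top segment of her list. Say that a firm $f$ matched in $\mu$ \emph{points} at its best worker $w$ with $f\in C_t(w)$. This is its employee if it has one, and the target of its next offer otherwise. Hence $C_{t+1}(w)$ consists of the members of $C_t(w)$ that are at least as good as every firm pointing at $w$.

Write $C_t$ for these sets when $z$ resigns alone and $C'_t$ when $Z$ resigns, keeping them constant after the algorithm stops. We claim that $C'_t(w)\subseteq C_t(w)$ for all $w$. This is clear for $t=0$. Assume it for $t$, and let $f$ point at $w$ in the first process. If $f\in C'_t(w)$, then $f$ points at $w$ in the second process too. Otherwise, all members of $C'_t(w)$ are better than $f$. Either way, all members of $C'_{t+1}(w)$ are at least as good as $f$, which proves the claim.

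Now let $f$ hire $z$ in round $t+1=T(z)$ of the first process. In the second, either $f$ points at $z$ after round $t$, or $f\notin C'_t(z)$ and so her benchmark has already risen. In both cases she is rehired by round $t+1$.
\end{proof}

The next construction is used for both Lemma~\ref{lem:solo} and Theorem~\ref{thm:upper}. Let $\lambda$ be stable, with $\mu\leq\lambda\leq\nu_Z$. A hire $t$ is \textbf{active} for $\lambda$ if $f_tP_{w_t}\lambda(w_t)$. A resignation $t$ is active if $\lambda(w_t)=\mu(w_t)$. Once a worker has had an active event, all her later events are active. The \textbf{parent} of an active hire $t$ by a firm $f$ is defined as follows.
\begin{enumerate}
\item[(a)] If $t$ is the first active hire by $f$, its parent is the first active event of the worker $\lambda(f)$.
\item[(b)] Otherwise, let $u$ be the worker taken in the previous active hire by $f$. The parent of $t$ is the hire at which $u$ leaves $f$.
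\end{enumerate}

\begin{lemma}\label{lem:parent}
\begin{enumerate}
\item[(i)] The parent of an active hire exists, is active and comes earlier. Distinct active hires have distinct parents. Hence the active events split into at most $s$ increasing paths, each starting with a resignation.
\item[(ii)] If $(u,f)\in\lambda\setminus\nu_Z$, then $f$ makes an active hire.
\item[(iii)] Take a sequence \eqref{eq:chain} from $\mu$ to $\nu_Z$. For any hires $a<t$, the indices $x$ such that $a$ is the parent of $t$ for $\lambda_x$ form an interval.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In case (a), let $u=\lambda(f)$. Since $t$ is active and $\lambda$ is stable, $uP_fw_t$. So $u$ is unavailable to $f$ just before $t$, that is, $\beta(u)R_uf$. If $\beta(u)P_uf$, then, as $f=\lambda(u)R_u\mu(u)$, she has already had an active hire. If $\beta(u)=f$, then, as $f$ is vacant, she is a resigner with $\mu(u)=f=\lambda(u)$, and her resignation is active. In case (b), $f$ is vacant just before $t$, so $u$ has left it. The hire at which she left is active because her preceding hire was.

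A parent of type (a) is the first active event of its worker $u$. It determines $t$ as the first active hire by $\lambda(u)$. A parent of type (b) is not the first active event of its worker. It determines her preceding hire, and $t$ is the next active hire by the same firm. So distinct hires have distinct parents.

(ii) The worker $v=\nu_Z(f)$ is not $u$. Since $\mu\leq\lambda\leq\nu_Z$, we have $fP_v\lambda(v)R_v\mu(v)$. So $f$ hires $v$, and this hire is active.

(iii) Put $u=w_a$ and $f=f_t$. By (i), and because a firm does not hire while it has an employee, $a$ is the parent of $t$ for $\lambda_x$ exactly when both of the following hold:
\begin{enumerate}
\item[(A)] either $\lambda_x(u)=f$ and $a$ is the first active event of $u$, or the event of $u$ preceding $a$ is an active hire by $f$;
\item[(B)] $t$ is the first active hire by $f$ after $a$.
\end{enumerate}
If the event of $u$ preceding $a$ is a hire by $f$, then (A) is equivalent to $fR_u\lambda_x(u)$. Otherwise (A) is either never true or equivalent to $\lambda_x(u)=f$, because $\lambda_x(u)$ alone determines which events of $u$ are active. Since $\lambda_x(u)$ improves weakly with $x$, (A) holds on an interval.

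Each hire is active for an initial interval of indices. Condition (B) says that $t$ is active and that the hires by $f$ between $a$ and $t$ are not. So (B) also holds on an interval.
\end{proof}

Given a sequence \eqref{eq:chain} from $\mu$ to $\nu_Z$, let $V_x$ be the set of hires that are active for $\lambda_x$. Then $V_0$ contains all hires, and $V_0\supseteq V_1\supseteq\dots\supseteq V_k=\emptyset$.

\begin{proof}[Proof of Lemma \ref{lem:solo}]
Let $Z=\{z\}$, so that $T(z)=|V_0|$. Since every cycle has at least two pairs, it suffices to prove that $|V_{x-1}\setminus V_x|\leq|\sigma^x|+1$ for each $x$.

Fix $x$, and let ``active'' refer to $\lambda=\lambda_{x-1}$. By Lemma~\ref{lem:parent}(i) the active events form one path, so each is the parent of the next. Let $u_0,\dots,u_{r-1}$ be the workers of $\sigma^x$, and let $g_i=\lambda(u_i)=\lambda_x(u_{i+1})$. Every hire in $V_{x-1}\setminus V_x$ is an active hire of one of these workers. Each $u_i$ has an active event, since she ends up above $\lambda(u_i)$. Each $g_i$ makes an active hire, by Lemma~\ref{lem:parent}(ii). Choose the labels so that the earliest active event $t_0$ of these workers belongs to $u_0$.

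The next active event $t_1$ is then the first active hire by $g_0$. Worker $u_1$ has had no active event, so she is available to $g_0$. By the definition of a cycle, no active hire by $g_0$ takes a better worker. Hence $g_0$ hires $u_1$ at $t_1$, and this is her first active event. Repeating the argument, the active events $t_1,\dots,t_{r-1}$ that follow $t_0$ give $u_1,\dots,u_{r-1}$ their partners in $\lambda_x$.

The next active event $t_r$ is a hire by $g_{r-1}=\lambda_x(u_0)$. Either it takes $u_0$, or $u_0$ is already unavailable to this firm. So after $t_r$ every $u_i$ has a benchmark at least as good as $\lambda_x(u_i)$, and her later hires belong to $V_x$. Therefore $V_{x-1}\setminus V_x\subseteq\{t_0,\dots,t_r\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:paths}]
We split the evolution into single operations. First insert the points of $V_0$ from left to right, and then add the arcs of $E_0$. To pass from $x-1$ to $x$, remove the arcs of $E_{x-1}\setminus E_x$, delete the points of $V_{x-1}\setminus V_x$, which are now isolated, and add the arcs of $E_x\setminus E_{x-1}$. At every moment we have disjoint increasing paths, possibly more than $s$ of them. Each arc is added once and removed once.

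Consider two present points $a<b$. Call the pair $(a,b)$ \emph{open} if neither the path through $a$ nor the path through $b$ has a point strictly between them. Equivalently, $a$ has no arc to a point before $b$, and $b$ has no arc from a point after $a$. The \emph{depth} of the pair is the number of paths with a point strictly between $a$ and $b$. It equals the number of such points minus the number of arcs joining two of them. An arc is open while it is present, and also just before it is added and just after it is removed. We use the following observation.
\begin{quote}
$(*)$ If $(a,b)$ is open, $a'\leq a<b\leq b'$ and $(a',b')\neq(a,b)$, then $(a',b')$ is strictly deeper than $(a,b)$.
\end{quote}
Indeed, $a$ or $b$ lies strictly between $a'$ and $b'$, and its path is not counted in the depth of $(a,b)$.

Fix $r\geq1$, and call a pair \emph{shallow} if it is open and has depth less than $r$. Let $c_r$ be the number of distinct pairs that are shallow at some moment. We bound the number of pairs that become shallow at each operation, writing $y^+=\max\{y,0\}$.

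\emph{Inserting a point.} The new shallow pairs end at the new point. By $(*)$ their depths are distinct, so there are at most $r$. There are none for the first point.

\emph{Removing an arc $(a,b)$ of depth $q$.} No depth decreases. A pair that becomes open has the form $(a,b')$ with $b'>b$, or $(a',b)$ with $a'<a$. By $(*)$, the depths in each of these two families are distinct and exceed $q$. So at most $2(r-1-q)^+$ pairs become shallow.

\emph{Adding an arc $(a,b)$ of depth $q$.} No pair becomes open. A pair $(a',b')$ that becomes shallow therefore satisfies $a'<a<b<b'$, and was open with depth exactly $r$ just before the operation. By $(*)$, such pairs have distinct left ends $a'$. Just before the operation $b$ had no incoming arc, so the corresponding pairs $(a',b)$ were open. By $(*)$, their depths were distinct and strictly between $q$ and $r$. So at most $(r-1-q)^+$ pairs become shallow.

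\emph{Deleting an isolated point $b$.} A pair $(a',b')$ that becomes shallow satisfies $a'<b<b'$ and was open with depth $r$. As in the previous case, the left ends are distinct, and the pairs $(a',b)$ were open with distinct depths below $r$. So at most $r$ pairs become shallow, and none do when the last point is deleted.

For an arc $e$, let $q_e$ be the smaller of its depths when added and when removed. At most $c_j$ arcs have $q_e<j$. Therefore
\[
c_r\leq2r(H-1)+3\sum_e(r-1-q_e)^+\leq2r(H-1)+3\sum_{j=1}^{r-1}c_j.
\]
Since $2r+2\sum_{j=1}^{r-1}(4^j-1)=\frac23(4^r-1)$, induction gives $c_r\leq\frac23(4^r-1)(H-1)$. Finally, in the configuration $(V_x,E_x)$ every arc is open and has depth at most $s-1$. So the total number of arcs is at most $c_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(i) Take a sequence \eqref{eq:chain} from $\mu$ to $\nu_Z$, and put $H=H(Z)$. Let $E_x$ be the set of pairs of hires $(a,t)$ such that $a$ is the parent of $t$ for $\lambda_x$. By parts (i) and (iii) of Lemma~\ref{lem:parent}, the sets $V_x$ and $E_x$ satisfy the hypotheses of Lemma~\ref{lem:paths}.

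Let $(u,f)\in\lambda_x\setminus\nu_Z$. By Lemma~\ref{lem:parent}(ii), $f$ has a first active hire $t$ for $\lambda_x$. Its parent $a$ is an event of $u$. If $a$ is a resignation, then $u\in Z$ and $f=\mu(u)$, which accounts for at most $s$ pairs. Otherwise $(a,t)\in E_x$, and this arc determines $(u,f)=(w_a,f_t)$. Hence
\[
N(\mu,\nu_Z)\leq s+\tfrac23(4^s-1)(H-1)\leq\tfrac23(4^s-1)H.
\]

(ii) By Proposition~\ref{prop}(i), $\nu_z\leq\nu_Z$. Lemma~\ref{lem:solo} and part (i) give
\[
T(z)\leq\tfrac32N(\mu,\nu_z)\leq\tfrac32N(\mu,\nu_Z)\leq(4^s-1)H\leq s(4^s-1)T(Z).
\]
Next, suppose that $m$ distinct workers are hired when $z$ resigns alone. Only their $m$ initial employers ever become vacant, and no pair is formed twice, so $T(z)\leq m^2$. These workers are strictly better off in $\nu_z$ than in $\mu$, and hence also in $\nu_Z$. So $sT(Z)\geq H\geq m\geq\sqrt{T(z)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:market}]
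Every itinerary defines a market. The acceptable pairs are those that occur in it, workers prefer later partners, and firms prefer earlier ones. If $w$ prefers $f$ to $M_x(w)$, then $(w,f)$ occurs only after $M_x$, so $f$ prefers $M_x(f)$ to $w$. Thus every $M_x$ is stable, and so is every acceptable pair. The first matching is $\mu_F$, and the last is $\mu_W$ and gives every worker her first choice. We apply this to an extension of the given itinerary, built in three steps. Note that $s\geq2$.

\emph{Step 1: two shifts.} Number the workers $w_{s+1},\dots,w_{s+m}$ and the firms $f_{s+1},\dots,f_{s+m}$ in the order of the line. If $(w_i,f_j)$ occurs, the initial segment ending at $w_i$ has $i-s$ workers and at most $j-s-1$ firms. So
\begin{equation}\label{eq:lag}
i\leq j+s-2.
\end{equation}
Add new agents $w_i,f_i$ for $1\leq i\leq s$, and put the pairs $(w_i,f_i)$ in every matching. Then \eqref{eq:lag} still holds. With indices modulo $m+s$, prepend the matching $\theta=\{(w_{j+s-1},f_j)\}_j$ and append the matching $\theta'=\{(w_{j+s},f_j)\}_j$. These two are disjoint, and all their pairs are new. Indeed, the pairs that do not wrap around violate \eqref{eq:lag}. The others are $(w_i,f_{m+1+i})\in\theta$ for $i<s$ and $(w_i,f_{m+i})\in\theta'$ for $i\leq s$, and they differ from $(w_i,f_i)$.

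\emph{Step 2: the resigners.} Add workers $z_1,\dots,z_s$ and firms $g_1,\dots,g_s$, and put the pairs $(z_i,g_i)$ in every matching so far. Append the matching $\nu$ obtained from $\theta'$ by forming $(w_i,g_i)$ and $(z_{i-1},f_{m+i})$ for $1\leq i\leq s$, where $z_0=z_s$. The matchings $\theta'$ and $\nu$ differ along a single alternating cycle.

\emph{Step 3: delays.} For $1\leq i<s$ and $1\leq j\leq m$, add a worker $y_{i,j}$ and a firm $d_{i,j}$, matched to each other in every matching so far. Prepend the matching $\mu$ obtained from $\theta$ by forming, for each $i<s$, the pairs
\[
(w_i,d_{i,1}),\quad(y_{i,1},d_{i,2}),\ \dots,\ (y_{i,m-1},d_{i,m}),\quad(y_{i,m},f_{m+1+i}).
\]

The pairs formed in Steps 2 and 3 are new, so we have an itinerary from $\mu$ to $\nu$. It has length $k+4$ and size $(m+s)+s+(s-1)m=s(m+2)$. In its market, $Z=\{z_1,\dots,z_s\}$ is admissible at $\mu=\mu_F$.

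Let $Z$ resign. In round 1 each $g_i$ hires $w_i$. We claim that, for $1\leq j\leq m$, round $j+1$ starts with vacancies at $f_j$ and $d_{1,j},\dots,d_{s-1,j}$, and with $w_1,\dots,w_{j+s-1}$ holding their first choices. This is true for $j=1$. Given the claim for $j$, each $d_{i,j}$ hires $y_{i,j}$. By \eqref{eq:lag}, every worker acceptable to $f_j$ other than $w_{j+s}$ holds her first choice. So $f_j$ hires $w_{j+s}$, who obtains her first choice and leaves $f_{j+1}$. This proves the claim.

After round $m+1$, the vacant firms are $f_{m+1},\dots,f_{m+s}$, and every worker outside $Z$ holds her first choice. In round $m+2$ these firms hire the resigners. Thus $T(Z)=m+2$ and $\nu_Z=\nu=\mu_W$.

Now let $z\in Z$ resign alone. No worker has an acceptable firm strictly between her partners in $\theta'$ and $\nu$, and these matchings differ along one alternating cycle. So the stable matching $\nu_z\vee\theta'$ is either $\theta'$ or $\nu$. It is $\nu$, because $z$ has improved. The resigners hold their initial jobs in $\theta'$, so all of them have improved in $\nu_z$. Proposition~\ref{prop}(i) gives $\nu_z\geq\nu_Z$, and hence $\nu_z=\nu$.

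Finally, each step of the itinerary contributes at least $2$ to $N(\mu,\nu)$. Theorem~\ref{thm:upper}(i), applied to $\{z\}$, gives $2T(z)\geq N(\mu,\nu)\geq2(k+4)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:triple}]
For $1\leq t\leq k$, choose a firm $f^t$ whose partners $u^t=M_{t-1}(f^t)$ and $v^t=M_t(f^t)$ differ. Split step $t$ into three moves:
\[
M_{t-1}\ \xrightarrow{\ \text{open}\ }\ M_{t-1}\setminus\{(u^t,f^t)\}\ \xrightarrow{\ \text{switch}\ }\ M_t\setminus\{(v^t,f^t)\}\ \xrightarrow{\ \text{close}\ }\ M_t.
\]
No dissolved pair is formed again in this refined sequence. In each of the two middle states, which we call \emph{incomplete}, exactly one worker and one firm are free.

Line up $L$ copies of the agents, one after another, all in state $M_0$. For $t=1,\dots,k$ in turn, and for each residue class modulo $t$ of the copy numbers $1,\dots,L$, make one \emph{pass}. A pass opens the copies of the class from left to right, then switches them from left to right, and then closes them from left to right, using the moves of step $t$. There are $\Lambda$ passes and $3Lk$ moves. The incomplete copies are always consecutive members of the current class.

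Pass number $\ell$ has its own new worker $\alpha_\ell$ and firm $\omega_\ell$. To occupy them during other passes, add firms $\bar\alpha_i$ and workers $\bar\omega_i$ for $1\leq i<\Lambda$. After each move of pass $\ell$ except its last, record the following perfect matching.
\begin{itemize}
\item Each copy has the pairs of its current state.
\item Worker $\alpha_\ell$ has the free firm of the first incomplete copy. The free worker of each incomplete copy has the free firm of the next one, or $\omega_\ell$ if there is no next one.
\item For $i<\ell$, the pairs $(\alpha_i,\bar\alpha_i)$ and $(\bar\omega_i,\omega_i)$ are present. For $i\geq\ell$, the pairs $(\alpha_{i+1},\bar\alpha_i)$ and $(\bar\omega_i,\omega_{i+1})$ are present.
\end{itemize}
This gives $3Lk-\Lambda$ matchings of size $Lm+2\Lambda-1$, and consecutive ones differ.

We check that no dissolved pair returns. This is clear for pairs within a copy and for pairs containing a barred agent. A pair joining $\alpha_\ell$ or $\omega_\ell$ to a copy occurs only in pass $\ell$. A pair joining copies $c<c'$ occurs only when $t=c'-c$, and so also in a single pass.

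Consider then pass $\ell$, over copies $c_1<\dots<c_h$, and write $u_i,v_i,f_i$ for the agents $u^t,v^t,f^t$ of copy $c_i$. While that copy is incomplete, $f_i$ is matched successively to $u_{i-1}$, $v_{i-1}$ and $\alpha_\ell$, or only to $\alpha_\ell$ if $i=1$. The firm $\omega_\ell$ is matched successively to $u_1,\dots,u_h,v_h$. So no pair returns. It follows that the matchings are all distinct and form an itinerary.

Finally, place
\[
\alpha_1,\alpha_2,\bar\alpha_1,\alpha_3,\bar\alpha_2,\dots,\alpha_\Lambda,\bar\alpha_{\Lambda-1}
\qquad\text{and}\qquad
\bar\omega_1,\omega_1,\dots,\bar\omega_{\Lambda-1},\omega_{\Lambda-1},\omega_\Lambda
\]
before and after the copies, respectively. Every worker precedes her partners. The excess of workers in an initial segment is at most $p+1$ if the segment ends within a copy, and at most $2\leq p+1$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
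The two perfect matchings of two workers and two firms form an itinerary of width $2$ whose ratio of length to size is $1/2$. Letting $L\to\infty$ in Lemma~\ref{lem:triple} shows, by induction, that the supremum of this ratio over itineraries of width at most $p$ is at least $3^{p-2}/2$ for every $p\geq2$.

So some itinerary of width at most $s-2$ has ratio greater than $3^{s-5}$. Apply Lemma~\ref{lem:triple} to it with $L$ large. The result has width at most $s-1$, and its length $k$ and size $m$ satisfy $k/(m+2)>3^{s-4}$. Now apply Lemma~\ref{lem:market}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
Put $K=(Q-1)^2$. For each $j\geq0$ we construct two lines of agents, $A_j$ and $B_j$. Each carries a sequence of $K^j$ matchings, indexed by $t$, with the following properties.
\begin{enumerate}
\item[(a)] No dissolved pair returns, and every worker precedes her partners.
\item[(b)] At time $t$, the only free agent of $A_j$ is a worker $a_j(t)$, and the only free agent of $B_j$ is a firm $b_j(t)$. The pairs $(a_j(t),b_j(t))$ are distinct for distinct $t$.
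\item[(c)] Each line has between $(2Q-1)^j$ and $(2Q+1)^j$ agents. Its initial segments have at most $Qj+1$ more workers than firms.
\end{enumerate}

Let $A_0$ be one worker and $B_0$ one firm. Let $A_{j+1}$ consist of $Q$ copies of $A_j$ followed by $Q-1$ copies of $B_j$. Let $B_{j+1}$ consist of $Q$ copies of $A_j$ followed by $Q+1$ copies of $B_j$. Copies of each kind are numbered from $0$. Property (c) follows by induction, since a whole copy of $A_j$ has one extra worker and a whole copy of $B_j$ has one extra firm.

The new times are the pairs $(t,u)$ with $0\leq u<K$, in lexicographic order. At time $(t,u)$ every copy has its matching of time $t$, and we add the following pairs.
\begin{itemize}
\item In $A_{j+1}$, for $i=u+1,\dots,u+Q-1$, match the free worker of copy $i\bmod Q$ of $A_j$ with the free firm of copy $i\bmod(Q-1)$ of $B_j$. The worker of copy $u\bmod Q$ stays free.
\item In $B_{j+1}$, for $i=u+1,\dots,u+Q$, match the free worker of copy $i\bmod Q$ of $A_j$ with the free firm of copy $i\bmod(Q+1)$ of $B_j$. The firm of copy $u\bmod(Q+1)$ stays free.
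\end{itemize}
In both cases $1\leq i\leq Q(Q-1)$. By the Chinese remainder theorem, the two copies joined by an added pair determine $i$. By (b), the positions of its two agents within their copies determine $t$. For fixed $t$ and $i$, the pair is present for consecutive values of $u$. Its worker precedes its firm, so (a) holds. In the same way, the free worker of $A_{j+1}$ and the free firm of $B_{j+1}$ together determine $t$, $u\bmod Q$ and $u\bmod(Q+1)$. They therefore determine $(t,u)$, and (b) holds.

Now place $A_j$ before $B_j$ and match $a_j(t)$ with $b_j(t)$ at time $t$. This gives $K^j$ distinct perfect matchings in which no dissolved pair returns. By (c), the width is at most $Qj+2$ and the size is as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
We may assume that $\varepsilon<1$. Choose $Q\geq3$ with $(Q-1)^2>(2Q+1)^{2-\varepsilon}$. Apply Lemma~\ref{lem:market}, with $s=Qj+3$, to the itinerary of Lemma~\ref{lem:tree}. The resulting market has $n=s(m+2)$ agents on each side, where
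\[
(2Q-1)^j\leq n\leq(Qj+3)\big((2Q+1)^j+2\big).
\]
It satisfies $T(Z)=n/s$, and $T(z)\geq(Q-1)^{2j}$ and $\nu_z=\nu_Z=\mu_W$ for all $z\in Z$. The lower bound on $n$ gives $s\leq C\log n$, with $C$ depending only on $Q$. The upper bound and the choice of $Q$ give $(Q-1)^{2j}\geq n^{2-\varepsilon}$ for all large $j$.
\end{proof}

\end{document}
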